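# A Short Proof of the Iteration and Accuracy Bounds for Nonuniform Covering by Bisection in Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

Nonuniform coverings were introduced into global optimization by Evtushenko [1], and their implementation by bisection goes back to [2, 3]. Evtushenko and Posypkin [4] studied such an algorithm, BISECT, for problems with a Lipschitz objective and Lipschitz constraints. Their main result for it [4, Theorems 4 and 5] is that, for positive tolerances $\epsilon$ and $\delta$, it stops within an explicit number of iterations and either returns an $\epsilon,\delta$-optimal point or detects infeasibility. The note [4] contains no proofs. A longer account is given in [5].

This paper proves the result, with the same constants, in two short steps that use no auxiliary theorem. In [4], the accuracy bound is approached through minorants, their Lebesgue sets, and a covering theorem. Here it is read off from a single iteration. Iteration bounds of this kind are customarily obtained by forming the branching tree, estimating its depth by a rounded logarithm, and summing over its levels; see [6, Theorems 3.6 and 3.7] for a related algorithm. Here we apply the claimed bound to each box in the working list and check that the total falls by at least one per iteration. The simplification is measured against these two routes, since the full text of [5] was not available to us.

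The devices are classical. The decreasing total is a potential, as in amortized analysis [7] and the analysis of branching algorithms [8]. Attending only to boxes that contain a fixed minimizer is familiar from interval methods [3] and underlies [9]. The lower bound on the covering radius and the factor $1-3/(4n)$ appear in [4], and both are derived afresh below.

Let $P\subset\mathbb R^n$ be a box, that is, a product of closed bounded intervals. Let $f,g^1,\dots,g^m:\mathbb R^n\to\mathbb R$ be continuous, and put $\phi=\max_j g^j$. For real $\delta$, write

$$X^\delta=\{x\in P:\phi(x)\le\delta\},\qquad f_*^\delta=\min_{x\in X^\delta}f(x), \tag{1}$$

where the minimum over the empty set is $+\infty$. The problem is to approximate $f_*=f_*^0$, the minimum over the feasible set $X=X^0$. A point $x\in X^\delta$ with $f(x)\le f_*+\epsilon$ is called $\epsilon,\delta$-optimal. In [4], the box is chosen to contain every solution of $\phi(x)\le\delta$ in $\mathbb R^n$. Our theorems do not require this.

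For completeness, we first verify the general covering criterion [4, Theorem 2], with its hypothesis written pointwise. No novelty is claimed for this verification, and it is not used later.

**Theorem 1.** *Let $\delta_1\le\delta_2$ and $x_r\in X^{\delta_2}$. Let $\mu_i\le f$ and $\nu_i\le\phi$ on sets $P_i\subseteq P$. Suppose that every $z\in P$ belongs to some $P_i$ for which $\mu_i(z)\ge f(x_r)-\epsilon$ or $\nu_i(z)>\delta_1$. Then*

$$f_*^{\delta_1}+\epsilon\ge f(x_r)\ge f_*^{\delta_2}.$$

**Proof.** For $z\in X^{\delta_1}$, the second alternative is excluded by $\nu_i(z)\le\phi(z)\le\delta_1$. Hence $f(z)\ge\mu_i(z)\ge f(x_r)-\epsilon$, which gives the left inequality. The right one holds because $x_r\in X^{\delta_2}$. ∎

With the second alternative absent, the same inequalities apply to an arbitrary feasible set and give [4, Theorem 1].

From now on, let $\epsilon,\delta>0$, and let $f$ and $\phi$ be Lipschitz on $P$ in the Euclidean norm with constants $\ell_1,\ell_2>0$. We restate the algorithm of [4], making the removal of boxes from the list explicit. The covering balls are open, as in [4, Theorem 3].

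**Algorithm BISECT**

Start with the list $\mathcal L=\{P\}$ and the record value $f_r=+\infty$. The record points $x_r$ and $x_r'$ are initially undefined. While $\mathcal L$ is nonempty, perform the following iteration.

**Step 1.** Remove any box $P_i$ from $\mathcal L$, and let $x_i$ be its center.

**Step 2.** If $x_i\in X^\delta$ and $f(x_i)<f_r$, set $x_r:=x_i$ and $f_r:=f(x_i)$. In the same way, keep in $x_r'$ the best point of $X$ examined so far.

**Step 3.** Compute

$$\rho_i=\max\left\{\frac{f(x_i)-f_r+\epsilon}{\ell_1},\ \frac{\phi(x_i)}{\ell_2}\right\}, \tag{2}$$

where the first entry is $-\infty$ if $f_r=+\infty$.

**Step 4.** If $\|x-x_i\|<\rho_i$ for all $x\in P_i$, discard $P_i$. Otherwise, bisect a longest edge of $P_i$ and put the two resulting boxes in $\mathcal L$.

Denote by $R(Q)$ the radius of a box $Q$, that is, half the length of its diagonal. Define $\rho_*$ and $p>0$ by

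$$\rho_*=\min\left\{\frac{\epsilon}{\ell_1},\frac{\delta}{\ell_2}\right\},\qquad \left(1-\frac{3}{4n}\right)^{p/2}=\frac12, \tag{3}$$

and set

$$B(Q)=\max\left\{1,\ 4\left(\frac{R(Q)}{\rho_*}\right)^{p}-1\right\}. \tag{4}$$

The main result is as follows.

**Theorem 2.** *Let $\epsilon,\delta>0$, and let $f$ and $\phi$ be Lipschitz on $P$ with constants $\ell_1,\ell_2>0$. For any order of selecting boxes, BISECT stops after at most $B(P)$ iterations, and its output has the following properties.*

1. *If $x_r$ is undefined, then $X$ is empty. Otherwise, $x_r$ is $\epsilon,\delta$-optimal and $f_*+\epsilon\ge f_r\ge f_*^\delta$.*
2. *If $x_r'$ is defined, then $X$ is nonempty and $f(x_r')\ge f_*$.*

**Proof.** *Number of iterations.* The sum $\sum_{Q\in\mathcal L}B(Q)$ starts at $B(P)$ and is never negative, so it suffices to show that each iteration lowers it by at least 1. A discard does so because $B\ge1$.

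Suppose that $P_i$ is bisected. After Step 2, either $f_r\le f(x_i)$ or $\phi(x_i)>\delta$, so $\rho_i\ge\rho_*$. The test in Step 4 failed, so $R(P_i)\ge\rho_i$ and

$$t:=\left(R(P_i)/\rho_*\right)^p\ge1.$$

A longest edge contributes at least $1/n$ of the squared diagonal, and halving it removes three quarters of its contribution. Each new box $Q$ therefore has $R(Q)^2\le\left(1-\frac3{4n}\right)R(P_i)^2$. By (3), this means $(R(Q)/\rho_*)^p\le t/2$. Thus the term $4t-1$ of the sum is replaced by two terms, each at most $\max\{1,2t-1\}=2t-1$, and the sum falls by at least 1.

*Accuracy.* Take any $z\in X$. Bisection loses no points and the list ends empty, so some box $P_i$ containing $z$ is discarded. At that iteration, $\|z-x_i\|<\rho_i$. Since $\phi(z)\le0$, we have $\phi(x_i)/\ell_2\le\|z-x_i\|$. Hence it is the first entry in (2) that exceeds $\|z-x_i\|$, which gives

$$f_r<f(x_i)-\ell_1\|z-x_i\|+\epsilon\le f(z)+\epsilon. \tag{5}$$

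The record never increases. Thus, if $X$ is nonempty, then at termination $x_r$ is defined and $f_r\le f_*+\epsilon$. For empty $X$, this inequality is trivial. The remaining assertions follow from $x_r\in X^\delta$ and $x_r'\in X$. ∎

Theorem 2 contains Theorems 4 and 5 of [4] in full. In the notation used there, $\rho=R(P)$ and $\theta(n)=2/\log_2\left(1-\frac3{4n}\right)=-p$. The second entry in $B(P)$ is therefore exactly the bound stated in [4]:

$$4\left(\rho_*/\rho\right)^{\theta(n)}-1. \tag{6}$$

Taking the maximum with 1 matters only when (6) is less than 1, and then (6) cannot be valid, since at least one iteration is always made. This exception does not arise if $X$ is nonempty and $P$ contains all solutions of $\phi(x)\le\delta$. In that case $\phi\ge\delta$ on the boundary of $P$, and a feasible point lies within distance $\rho$ of the boundary, so $\rho\ge\delta/\ell_2\ge\rho_*$. The accuracy argument also applies to any terminating run with $\epsilon=0$ or $\delta=0$.

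The same proof handles the partial-integer version described in [4]. Suppose that the coordinates $x^j$, $j\in J$, must be integers and that the corresponding edges of $P$ have integer endpoints. Include the integrality condition in the definition (1) of $X^\delta$, and make two changes to the algorithm. In Step 1, obtain $x_i$ from the center by rounding down its coordinates with indices in $J$. In Step 4, if the chosen longest edge $[a,b]$ has its index in $J$, split it into

$$\left[a,\left\lfloor\tfrac{a+b}2\right\rfloor\right]\quad\text{and}\quad\left[\left\lceil\tfrac{a+b}2\right\rceil,b\right].$$

**Theorem 3.** *Under the hypotheses of Theorem 2, its conclusions hold for this partial-integer version, with $\rho_*$ replaced by $\rho_*/2$ in* (4).

**Proof.** Edges with indices in $J$ keep integer endpoints. Hence $x_i$ lies in $P_i$ and satisfies the integrality condition, and $\rho_i\ge\rho_*$ as before. Every point of $P_i$ is within $2R(P_i)$ of $x_i$, so a box that is split has $R(P_i)\ge\rho_*/2$. Splitting at least halves a longest edge and loses no point that satisfies the integrality condition. Both parts of the preceding proof now apply. ∎

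We close with an example in which both iteration bounds are attained. For $n=1$ and an integer $k\ge0$, take

$$P=[-2^k,2^k],\qquad f(x)=0,\qquad \phi(x)=|x|+1-2^k,\qquad \epsilon=\delta=\ell_1=\ell_2=1.$$

Then $p=1$, and $\rho_i=\rho_*=1$ at every iteration. Without the integrality condition, exactly the intervals of length at least 2 are bisected. This takes $4\cdot2^k-1$ iterations, which is the bound of Theorem 2. With the integrality condition, each unit interval is split once more, since the open unit ball about its left endpoint misses its right endpoint. This takes $8\cdot2^k-1$ iterations, which is the bound of Theorem 3. In particular, the change from $\rho_*$ to $\rho_*/2$ in Theorem 3 cannot be omitted.
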